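\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\Zc}{Z_{\textup{c}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Quadratic stabilization from full-rank data\\
via two quadratic forms: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider input and state data that have full row rank and are corrupted by a
disturbance with a known energy bound. Bisoffi, De Persis and Tesi showed that
one state feedback quadratically stabilizes all linear systems consistent with
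such data exactly when a certain linear matrix inequality is feasible. We give a
short and self-contained proof of their theorem, in discrete and in continuous
time. The data define one quadratic form and the Lyapunov inequality defines
another. A dimension count relates the signs of the two forms, and maximizing a
quotient yields the scaling of the Lyapunov matrix that solves the inequality.
The proof needs no parametrization of the consistent systems, no matrix square
root, no convexity or separation theorem, and no separate treatment of
noise-free data. Petersen's lemma is not used, and the one case of the S-lemma
that we need is proved in a paragraph. Under the analogous assumptions, the
sufficient condition of the same authors for polynomial systems follows from a
single test vector.
\end{abstract}

\section{Introduction}

\subsection*{Motivation}

A finite record of noisy measurements is usually explained by many systems, and
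a controller computed from the record alone is guaranteed to work only if it
works for all of them. For linear dynamics, an energy bound on the disturbance
and a data matrix of full row rank, Bisoffi, De Persis and Tesi
\cite[Thms.~1 and~2]{BDT} determined when such a controller exists together with
a common quadratic Lyapunov function. Their criterion is a linear matrix
inequality (LMI) whose coefficients are read off from the data.

Sufficiency of the LMI is a direct verification. The known proofs of necessity
are much longer. They parametrize the set of consistent systems through matrix
square roots and then appeal to Petersen's lemma \cite{Petersen,PH} or to the
S-lemma \cite{Yakubovich,PT}. We show that two one-paragraph arguments can
replace both the parametrization and the quoted results.

\subsection*{Contributions}

\emph{(C1)} We prove \cite[Thms.~1 and~2, Cor.~1]{BDT} from first principles and
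under their original hypotheses.
\emph{(C2)} We pass from matrices to vectors by exchanging one direction in the
graph of a consistent system.
\emph{(C3)} We obtain the multiplier by maximizing a quotient over the cone on
which Lyapunov decrease fails. This cone always has interior points, so the data
need not satisfy a Slater condition.
\emph{(C4)} For polynomial systems, under the analogous rank and noise
assumptions, we recover the sufficient conditions of
\cite[Prop.~2, Thm.~3]{BDT} by evaluating their matrix inequality at one vector.

\subsection*{Relations with the literature}

The statements in this paper are known, and our contribution is the proof. We
list our debts in the order of \emph{(C1)}--\emph{(C4)}.

\emph{(C1)} Van Waarde, Camlibel and Mesbahi \cite{vWCM} gave an exact LMI
criterion under a generalized Slater condition. The closest work to ours is that
of van Waarde, Camlibel, Eising and Trentelman \cite{QMI}. Their strict matrix
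S-lemma \cite[Thm.~4.10]{QMI} needs no Slater condition and contains our
Proposition~\ref{prop:main}. It is the most direct earlier route to the theorem
that we know, and recent papers continue to rely on it \cite{HCW,Wakaiki}. The
plan of first reducing to vectors and then finding a multiplier comes from
\cite{vWCM,QMI}. We simplify both steps, as Section~\ref{sec:comparison} details.

\emph{(C2)} Lemma~\ref{lem:exchange} is a one-column case of
\cite[Cor.~3.6]{QMI}. Our proof borrows a standard idea from indefinite linear
algebra, namely that maximal nonpositive subspaces are graphs \cite{GLR}.

\emph{(C3)} Lemma~\ref{lem:quotient} is the strict homogeneous S-lemma
\cite[\S2.6.3]{BEFB}, which goes back to Finsler \cite{Finsler} and Yakubovich
\cite{Yakubovich}. Our proof is a Rayleigh-quotient argument. The link between
extrema of indefinite quotients and semidefiniteness is known from the theory of
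matrix pencils \cite{KV,LLB}, and the shift by $\epsilon$ that gives strictness
appears, e.g., in the proof of \cite[Thm.~11]{vWCM}. Results of this family have
been reproved many times \cite{Uhlig}, and we claim no priority for that
argument taken alone.

\emph{(C4)} The proof in \cite{BDT} uses a Schur complement and the easy
direction of Petersen's lemma. Our test vector merges these two steps.

\subsection*{Structure}

Section~\ref{sec:prelim} states the problem and proves the two lemmas.
Section~\ref{sec:linear} deduces the theorems for linear systems, and
Section~\ref{sec:discussion} compares the proof with earlier ones.
Section~\ref{sec:poly} treats polynomial systems and Section~\ref{sec:example}
works out an example.

\section{Preliminaries and problem setting}
\label{sec:prelim}

\subsection{Notation and a lemma on two quadratic forms}

The Euclidean norm is $|\cdot|$, and $(\xi,\eta)$ is the column vector obtained
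by stacking $\xi$ and $\eta$. A quadratic form is a function
$z\mapsto z^\top Mz$ with $M$ real and symmetric. For quadratic forms $f$ and
$q$, we write $f\prec q$ if $f(z)<q(z)$ for all $z\ne0$. We use the Schur
complement rule: for $M$ symmetric and $P\succ0$,
$\smat{M&S\\S^\top&-P}\prec0$ if and only if $M+SP^{-1}S^\top\prec0$.

The first lemma produces the multiplier. It rests on the fact that a quadratic
form which is nonnegative near one of its zeros is nonnegative everywhere.

\begin{lemma}
\label{lem:quotient}
Let $f$ and $q$ be quadratic forms on $\real^r$, and let $f$ take a positive
value. If $q(z)>0$ for every $z\neq0$ with $f(z)\ge0$, then $\alpha f\prec q$
for some $\alpha>0$.
\end{lemma}

\begin{proof}
The form $q$ is positive on the nonempty compact set
$\Sigma:=\{z\colon |z|=1,\ f(z)\ge0\}$, and so is $g(z):=q(z)-\epsilon|z|^2$ for
some $\epsilon>0$. Let $\bar z$ maximize $f/g$ on $\Sigma$. Since $f$ takes a
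positive value, $f(\bar z)>0$. Set
\[
\alpha:=g(\bar z)/f(\bar z)>0,\qquad h:=g-\alpha f .
\]
Then $h(\bar z)=0$ and, by maximality, $h\ge0$ on $\Sigma$. By homogeneity,
$h\ge0$ on $\{z\colon f(z)\ge0\}$, which is a neighbourhood of $\bar z$. Hence,
for any $z$ and small enough $s>0$,
\[
0\le h(\bar z+sz)+h(\bar z-sz)=2h(\bar z)+2s^2h(z)=2s^2h(z).
\]
Therefore $q(z)-\alpha f(z)=h(z)+\epsilon|z|^2\ge\epsilon|z|^2$ for all $z$.
\end{proof}

\subsection{Problem formulation}

The setting is that of \cite[\S2.2]{BDT}. The plant is
\[
x^+=A_\star x+B_\star u+d\qquad\text{or}\qquad \dot x=A_\star x+B_\star u+d,
\]
with state $x\in\real^n$, input $u\in\real^m$, disturbance $d\in\real^n$ and
unknown $(A_\star,B_\star)$. At $T$ instants we record $u$, $x$ and either $x^+$
or $\dot x$. These samples form the columns of $U_0$, $X_0$ and $X_1$,
respectively, so that
\[
X_1=A_\star X_0+B_\star U_0+D_0 ,
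\]
where $D_0$ holds the unmeasured disturbance samples. Throughout the paper, as
in \cite{BDT}, $D_0D_0^\top\preceq\Delta\Delta^\top$ for a known matrix
$\Delta$, which may be singular or zero. The systems consistent with the data
form the set
\begin{equation}
\label{eq:C}
\mathcal C:=\big\{(A,B)\colon
(X_1-AX_0-BU_0)(X_1-AX_0-BU_0)^\top\preceq\Delta\Delta^\top\big\},
\end{equation}
which contains $(A_\star,B_\star)$.

Quadratic stabilization by $u=Kx$ asks for a gain $K$ and a matrix
$P=P^\top\succ0$ such that, in discrete time,
\begin{equation}
\label{eq:dt}
(A+BK)P(A+BK)^\top-P\prec0\quad\text{for all }(A,B)\in\mathcal C
\end{equation}
or, in continuous time,
\begin{equation}
\label{eq:ct}
(A+BK)P+P(A+BK)^\top\prec0\quad\text{for all }(A,B)\in\mathcal C .
\end{equation}

\subsection{Reformulation of set $\mathcal C$ through graphs}

With $\Phi:=\smat{X_0\\U_0}$, define
\begin{equation}
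\label{eq:N}
\mb N:=\bmat{\mb C&\mb B^\top\\ \mb B&\mb A}
:=\bmat{X_1X_1^\top-\Delta\Delta^\top&-X_1\Phi^\top\\
-\Phi X_1^\top&\Phi\Phi^\top}.
\end{equation}
The \emph{data form} is, for $z=(\xi,\eta)\in\real^n\times\real^{n+m}$,
\[
q(z):=z^\top\mb Nz=|X_1^\top\xi-\Phi^\top\eta|^2-|\Delta^\top\xi|^2 .
\]
The \emph{graph} of a pair $(A,B)$ is the $n$-dimensional subspace
\[
\mathcal G(A,B):=\big\{(\xi,\eta)\colon \eta=\bmat{A&B}^\top\xi\big\}.
\]
On this subspace $X_1^\top\xi-\Phi^\top\eta=(X_1-AX_0-BU_0)^\top\xi$, so
\eqref{eq:C} says that
\begin{equation}
\label{eq:graph}
(A,B)\in\mathcal C\iff q\le0\ \text{ on }\ \mathcal G(A,B).
\end{equation}

\begin{assumption}
\label{ass:rank}
The rows of $\Phi$ are linearly independent; equivalently, $\mb A\succ0$.
\end{assumption}

The second lemma shows that the graphs of consistent systems then fill the whole
cone $\{z\colon q(z)\le0\}$.

\begin{lemma}
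\label{lem:exchange}
Let $\mb A\succ0$ and $\mathcal C\ne\emptyset$. Every $z$ with $q(z)\le0$ lies
in $\mathcal G(A,B)$ for some $(A,B)\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $\mathcal G_0$ be the graph of any member of $\mathcal C$. We may assume
$z\notin\mathcal G_0$. The subspace
\[
\mathcal V:=\{w+sz\colon w\in\mathcal G_0,\ w^\top\mb Nz=0,\ s\in\real\}
\]
contains $z$. Its dimension is at least $n$, because we impose one linear
equation on $\mathcal G_0$ and add one new direction. Moreover $q\le0$ on
$\mathcal V$, because $q(w+sz)=q(w)+s^2q(z)$. Since
$q(0,\eta)=\eta^\top\mb A\eta>0$ for $\eta\neq0$, the projection
$(\xi,\eta)\mapsto\xi$ is injective on $\mathcal V$, hence a bijection from
$\mathcal V$ onto $\real^n$. Thus $\mathcal V=\mathcal G(A,B)$ for some $(A,B)$,
and $(A,B)\in\mathcal C$ by \eqref{eq:graph}.
\end{proof}

\section{Data-driven control for linear systems}
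\label{sec:linear}

The two lemmas combine as follows.

\begin{proposition}
\label{prop:main}
Let $\mb A\succ0$ and $\mathcal C\ne\emptyset$, and let $f$ be a quadratic form
on $\real^{2n+m}$ that takes a positive value. Then $f$ is negative definite on
$\mathcal G(A,B)$ for every $(A,B)\in\mathcal C$ if and only if
$\alpha f\prec q$ for some $\alpha>0$.
\end{proposition}

\begin{proof}
The ``if'' part follows from \eqref{eq:graph}. Conversely,
Lemma~\ref{lem:exchange} gives $f(z)<0$ for every $z\ne0$ with $q(z)\le0$.
Equivalently, $q(z)>0$ for every $z\ne0$ with $f(z)\ge0$, and
Lemma~\ref{lem:quotient} applies.
\end{proof}

It remains to choose $f$. In discrete time we obtain the main theorem.

\begin{theorem}[{\cite[Thm.~1]{BDT}}]
\label{thm:dt}
Let $D_0D_0^\top\preceq\Delta\Delta^\top$ and Assumption~\ref{ass:rank} hold.
There are $K$ and $P=P^\top\succ0$ satisfying \eqref{eq:dt} if and only if there
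are $Y$ and $P=P^\top\succ0$ satisfying
\begin{equation}
\label{eq:lmi-dt}
\bmat{-P-\mb C&0&\mb B^\top\\
0&-P&\bmat{P&Y^\top}\\
\mb B&\bmat{P\\Y}&-\mb A}\prec0 .
\end{equation}
For every such $(Y,P)$, \eqref{eq:dt} holds with $K=YP^{-1}$ and the same $P$.
\end{theorem}

\begin{proof}
Given $K$ and $P\succ0$, put $L:=\smat{I\\K}$ and define the
\emph{Lyapunov form}
\[
f(\xi,\eta):=\eta^\top LPL^\top\eta-\xi^\top P\xi .
\]
It is positive at $\xi=0$, $\eta=(v,0)$ for any nonzero $v\in\real^n$. On
$\mathcal G(A,B)$ we have $L^\top\eta=(A+BK)^\top\xi$, so \eqref{eq:dt} says
that $f$ is negative definite on the graph of every member of $\mathcal C$. By
Proposition~\ref{prop:main}, this holds if and only if $\alpha f\prec q$ for
some $\alpha>0$.

With $Y=KP$ we have $\smat{P\\Y}=LP$. A Schur complement with respect to the
middle block turns \eqref{eq:lmi-dt} into
\[
\bmat{-P-\mb C&\mb B^\top\\ \mb B&LPL^\top-\mb A}\prec0 .
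\]
The quadratic form of this matrix at $(-\xi,\eta)$ is
$f(\xi,\eta)-q(\xi,\eta)$, so \eqref{eq:lmi-dt} says that $f\prec q$. Finally,
replacing $P$ by $\alpha P$ replaces $f$ by $\alpha f$. Hence $(K,P)$ satisfies
\eqref{eq:dt} if and only if $(\alpha KP,\alpha P)$ satisfies \eqref{eq:lmi-dt}
for some $\alpha>0$, and all claims follow.
\end{proof}

In continuous time only the Lyapunov form changes.

\begin{theorem}[{\cite[Thm.~2]{BDT}}]
\label{thm:ct}
Let $D_0D_0^\top\preceq\Delta\Delta^\top$ and Assumption~\ref{ass:rank} hold.
There are $K$ and $P=P^\top\succ0$ satisfying \eqref{eq:ct} if and only if there
are $Y$ and $P=P^\top\succ0$ satisfying
\begin{equation}
\label{eq:lmi-ct}
\bmat{-\mb C&\mb B^\top-\smat{P\\Y}^\top\\[2pt]
\mb B-\smat{P\\Y}&-\mb A}\prec0 .
\end{equation}
For every such $(Y,P)$, \eqref{eq:ct} holds with $K=YP^{-1}$ and the same $P$.
\end{theorem}

\begin{proof}
With $L$ as above, take $f(\xi,\eta):=2\eta^\top LP\xi$. It is positive at
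$\xi=v\neq0$, $\eta=(v,0)$, and it equals $2\xi^\top(A+BK)P\xi$ on
$\mathcal G(A,B)$. By Proposition~\ref{prop:main}, \eqref{eq:ct} holds if and
only if $\alpha f\prec q$ for some $\alpha>0$. For $Y=KP$, the quadratic form of
the matrix in \eqref{eq:lmi-ct} at $(-\xi,\eta)$ is $f(\xi,\eta)-q(\xi,\eta)$.
Hence $(K,P)$ satisfies \eqref{eq:ct} if and only if $(\alpha KP,\alpha P)$
satisfies \eqref{eq:lmi-ct} for some $\alpha>0$.
\end{proof}

The same proofs cover a set $\mathcal C$ that is specified as a matrix ellipsoid.

\begin{corollary}[{\cite[Cor.~1]{BDT}}]
Given $\mb A\succ0$, $\mb Q\succeq0$ and $\Zc\in\real^{(n+m)\times n}$, let
\[
\mathcal C=\big\{(A,B)\colon
\big(\bmat{A&B}-\Zc^\top\big)\mb A\big(\bmat{A&B}-\Zc^\top\big)^\top
\preceq\mb Q\big\}.
\]
Then the conclusions of Theorems~\ref{thm:dt} and~\ref{thm:ct} hold with
$\mb B:=-\mb A\Zc$ and $\mb C:=\Zc^\top\mb A\Zc-\mb Q$.
\end{corollary}

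\begin{proof}
With these blocks in $\mb N$, the form $q(z)=z^\top\mb Nz$ is
\begin{equation}
\label{eq:square}
q(\xi,\eta)=(\eta-\Zc\xi)^\top\mb A(\eta-\Zc\xi)-\xi^\top\mb Q\xi ,
\end{equation}
so \eqref{eq:graph} holds. Also, $\mathcal C$ contains the pair with
$\bmat{A&B}=\Zc^\top$. The proofs above used only \eqref{eq:graph},
$\mb A\succ0$ and $\mathcal C\ne\emptyset$.
\end{proof}

\section{Discussion and interpretations}
\label{sec:discussion}

\subsection{The role of Assumption~\ref{ass:rank}}

The rank assumption is used once, to show that the subspace $\mathcal V$ in
Lemma~\ref{lem:exchange} is a graph. It cannot be dropped from
Theorem~\ref{thm:dt}, since $-\mb A$ is a diagonal block of \eqref{eq:lmi-dt}.
For instance, let $n=m=T=1$, $X_0=1$ and $U_0=X_1=\Delta=0$. Then
$\mathcal C=\{(0,B)\colon B\in\real\}$ and \eqref{eq:dt} holds with $K=0$, but
$\mb A$ is singular and \eqref{eq:lmi-dt} is infeasible. For such data, see the
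nonstrict LMIs in \cite{vWCM,QMI}.

\subsection{Noise-free data and the Slater condition}

By Lemma~\ref{lem:exchange}, a pair $(K,P)$ solves the stabilization problem
exactly when the cones $\{q\le0\}$ and $\{f\ge0\}$ meet only at the origin.
Either cone can be regarded as the constraint. Choosing the first leads to the
Slater condition that $q$ take a negative value. This fails for $\Delta=0$, a
case that was first handled in this framework by a separate matrix Finsler's
lemma \cite{vWC}. We choose the second cone. The requirement is then that $f$
take a positive value, which is automatic because $P\succ0$.

\subsection{Comparison with the proofs in \cite{BDT} and \cite{vWCM,QMI}}
\label{sec:comparison}

The proof in \cite{BDT} first rewrites $\mathcal C$ as a matrix ellipsoid and
shows that $\mb Q\succeq0$ \cite[Lemma~1]{BDT}. An eigendecomposition of
$\mb Q^{1/2}$ then gives the parametrization
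$\Zc+\mb A^{-1/2}\Upsilon\mb Q^{1/2}$ with $\Upsilon^\top\Upsilon\preceq I$
\cite[Prop.~1]{BDT}. Petersen's lemma eliminates $\Upsilon$, and the change of
parameters is finally undone. Petersen's lemma is in turn derived from a
maximization lemma and from a quoted result on quadratic matrix polynomials
\cite[Lemma~A.4]{PH}. None of these steps has a counterpart in our proofs of
Theorems~\ref{thm:dt} and~\ref{thm:ct}, which work with the coefficients
\eqref{eq:N} throughout.

In the approach through the matrix S-lemma, the passage from matrices to vectors
is made in \cite[Thms.~7 and~9]{vWCM} by two perturbation arguments that need a
Slater point. Without one, \cite{QMI} parametrizes all solutions of a quadratic
matrix inequality by square roots and pseudo-inverses (Thm.~3.3 there) and
computes their images under linear maps (Thm.~3.4). Both results use a
factorization lemma (Lemma~A.1). The dimension count of
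Lemma~\ref{lem:exchange} replaces this chain.

Those papers then quote the S-lemma for vectors. Its standard proofs \cite{PT}
use Dines' convexity theorem \cite{Dines} with a separation argument,
semidefinite duality with a reduction to rank one, or Yuan's lemma; a further
proof uses dual cones \cite{Hauser}. Lemma~\ref{lem:quotient} needs only the
extreme value theorem and the parallelogram identity.

The longer routes do yield more than the theorems proved here. The
parametrization in \cite{BDT} connects the design with least squares, and
\cite{QMI} also covers nonstrict inequalities and unbounded sets.

\section{Data-driven control for polynomial systems}
\label{sec:poly}

The result of \cite{BDT} for polynomial systems is a sufficient condition, and
neither lemma is needed for it. Consider
\[
\dot x=A_\star Z(x)+B_\star W(x)u+d,
\]
where the vector $Z$ and the matrix $W$ consist of known monomials and $Z(0)=0$.
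In \eqref{eq:C} and \eqref{eq:N}, replace $X_0$ and $U_0$ by the matrices of
samples of $Z(x)$ and $W(x)u$. We keep the symbols $\mathcal C$, $\Phi$, $\mb A$,
$\mb B$, $\mb C$ and $q$, and \eqref{eq:graph} remains true. If $\Phi$ has full
row rank, then \eqref{eq:square} holds with $\Zc:=-\mb A^{-1}\mb B$ and
$\mb Q:=\mb B^\top\mb A^{-1}\mb B-\mb C$. Since $q\le0$ on
$\mathcal G(A_\star,B_\star)$, \eqref{eq:square} also gives $\mb Q\succeq0$.

\begin{proposition}[{\cite[Prop.~2]{BDT}}]
Let $D_0D_0^\top\preceq\Delta\Delta^\top$ and let $\Phi$ have full row rank. Let
$\ell_1$, $\ell_2$ be positive definite polynomials, with $\ell_1$ radially
unbounded. Let $V$, $\lambda$ and the feedback $k$ be polynomial, with $V(0)=0$
and $k(0)=0$. Write $\xi:=\nabla V(x)$ and $\phi:=(Z(x),W(x)k(x))$, and suppose
that, for all $x$, $V(x)\ge\ell_1(x)$, $\lambda(x)>0$ and
\[
M(x):=\bmat{
\ell_2(x)+\xi^\top\Zc^\top\phi&\phi^\top\mb A^{-1/2}&\lambda(x)\xi^\top\mb Q^{1/2}\\
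\mb A^{-1/2}\phi&-\lambda(x)I&0\\
\lambda(x)\mb Q^{1/2}\xi&0&-4\lambda(x)I}\preceq0 .
\]
Then, for every $(A,B)\in\mathcal C$, the system $\dot x=AZ(x)+BW(x)k(x)$ has a
globally asymptotically stable equilibrium at the origin.
\end{proposition}

\begin{proof}
Fix $(A,B)\in\mathcal C$ and $x$, and put $\eta:=\bmat{A&B}^\top\xi$. Then
$\dot V=\eta^\top\phi$, and $q(\xi,\eta)\le0$ by \eqref{eq:graph}. By
\eqref{eq:square}, the quadratic form of $M(x)$ at
$\big(1,\ \tfrac12\mb A^{1/2}(\eta-\Zc\xi),\ \tfrac14\mb Q^{1/2}\xi\big)$ equals
\[
\ell_2(x)+\eta^\top\phi-\tfrac14\lambda(x)\,q(\xi,\eta).
\]
This number is nonpositive, so $\dot V\le-\ell_2(x)$. The origin is an
equilibrium because $\phi$ vanishes there. As $V$ is positive definite and
radially unbounded and $\dot V$ is negative definite, Lyapunov's theorem
\cite[Thm.~4.2]{Khalil} gives the conclusion.
\end{proof}

In \cite[Thm.~3]{BDT} the three inequalities are replaced by the requirement
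that $V-\ell_1$, $\lambda-\epsilon_\lambda$ (for some $\epsilon_\lambda>0$) and
$-M$ be sums of squares. This implies the inequalities at every $x$, so that
theorem follows too.

\section{Numerical example}
\label{sec:example}

Take the discrete-time plant with $n=m=1$ and $A_\star=B_\star=1$, a scalar
bound $\Delta\ge0$, and the data
\[
X_0=\bmat{1&0},\qquad U_0=\bmat{-1&1},\qquad X_1=\bmat{0&1}.
\]
Assumption~\ref{ass:rank} holds and
$\mathcal C=\{(A,B)\colon (A-B)^2+(B-1)^2\le\Delta^2\}$. For $K=-1$ and $P=1$,
the two forms are
\[
q=(\eta_1-\eta_2)^2+(\xi-\eta_2)^2-\Delta^2\xi^2,\qquad
f=(\eta_1-\eta_2)^2-\xi^2 .
\]
Hence
\[
q-\alpha f=(1-\alpha)(\eta_1-\eta_2)^2+(\xi-\eta_2)^2+(\alpha-\Delta^2)\xi^2 ,
\]
and $(Y,P)=(-\alpha,\alpha)$ solves \eqref{eq:lmi-dt} exactly when
$\Delta^2<\alpha<1$. The LMI is thus feasible for every $\Delta<1$. This
includes $\Delta=0$, where $q$ takes no negative value. For $\Delta\ge1$, the
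set $\mathcal C$ contains $(0,1)$ and $(2,1)$. No gain satisfies both $|K|<1$
and $|2+K|<1$, so the LMI is infeasible by Theorem~\ref{thm:dt}.

\end{document}
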